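# A CUBIC-SECANT METHOD WITHOUT SAFEGUARDS, AND A SPEED LIMIT FOR AFFINE-INVARIANT RATIONAL TWO-POINT FORMULAS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The cubic-secant method of Kirjner Neto and Polak owes its global convergence to an Armijo rule and a gradient fallback. We show that both can be replaced by one rational term added to the cubic estimate of $f''$. The resulting formula converges from every starting point to a stationary point, without convexity, if $f'$ is locally Lipschitz and has the sign of $x$ for large $|x|$. At a limit where $f''>0$, its $R$-rate is at least 1.618 if $f''$ is locally Lipschitz, and at least 2 if $f'''$ is.

We then prove that removing the safeguards has an unavoidable cost. Suppose that an affine-invariant rational two-point formula stands still at stationary points, and converges for almost every coercive polynomial and downhill starting pair. Then, for some fixed $\beta$, the quantity $|x_{i+1}-x_i|/|f'(x_i)|^\beta$ never increases, on any function. Hence the formula needs $\Omega(1/h)$ iterations on a parabola if its first step is a fraction $h$ of the distance to the minimizer. Our formula attains this order.

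**Key words.** Line search, secant method, cubic interpolation, global convergence, purely iterative algorithms, lower bounds

**AMS(MOS) subject classification.** primary 65K05; secondary 65H05, 37N30

## 1. Introduction

Line search routines usually combine an interpolation formula, which is fast near a minimizer, with tests that overrule the formula elsewhere. The cubic-secant algorithm of Kirjner Neto and Polak [8] is typical. It takes a Newton step with $f''$ estimated from the values of $f$ and $f'$ at the last two points. It substitutes a gradient step when this estimate is too small, and it backtracks by the Armijo rule. It is natural to ask whether a better formula, using the same data, would need no tests at all.

The known formulas give little encouragement. The undamped secant iteration has attracting cycles on some real polynomials [1,4]. Longer memory raises the order of convergence towards $1+\sqrt2$, but only locally (see [2]). In answer to a question of Smale [14], McMullen [11] proved that no rational one-point iteration is generally convergent for complex polynomials of degree four or more. Shub and Smale [13] obtained such an iteration for each fixed degree by allowing complex conjugation and using all derivatives.

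Several methods do dispense with backtracking. The gradient method of [10] does so for convex functions, and the rational step size recursion of [15] does so under a global Lipschitz condition. Neither is designed to converge superlinearly. The regularization methods of [5] accept every step, but they need second derivatives to take Newton-like steps, and they assume global Lipschitz continuity. The Halley-type formula of [12] converges globally under additional conditions on the derivatives. We know of no earlier rational formula in $f$ and $f'$ that converges globally on nonconvex functions and quadratically near minimizers. The lower bounds in [3,16] concern unrestricted algorithms, and so do not measure what the tests contribute.

In Section 2, we construct such a formula. In Section 3, we show that every generally convergent affine-invariant rational two-point formula obeys a monotonicity law. As a result, none of them can solve quadratics in one step, recover quickly from a short step, or converge on all continuously differentiable functions. The examples in Section 4 show that the resulting bound on the number of iterations is sharp, and that it disappears if convergence is required only on unimodal functions.

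## 2. The Rational Cubic-Secant Algorithm

We wish to solve

$$\min_{x\in\mathbb R} f(x), \tag{2.1}$$

with $f$ continuously differentiable. Given iterates $x_i$, we write $g_i\triangleq f'(x_i)$ and $h_i\triangleq x_{i+1}-x_i$. The secant estimate of $f''(x_i)$ and the cubic estimate used in [8] are, respectively,

$$S_i\triangleq\frac{g_i-g_{i-1}}{h_{i-1}},\qquad P_i\triangleq\frac{4g_i+2g_{i-1}}{h_{i-1}}-6\,\frac{f(x_i)-f(x_{i-1})}{h_{i-1}^2}. \tag{2.2}$$

When $f'$ is locally Lipschitz, integration by parts gives

$$S_i=\int_0^1 f''(x_{i-1}+th_{i-1})\,dt,\qquad P_i=\int_0^1(6t-2)f''(x_{i-1}+th_{i-1})\,dt. \tag{2.3}$$

A third estimate is the number $H_{i-1}$ that was used in the preceding step. Our algorithm adds to $P_i$ a measure of the disagreement among the three.

**Rational Cubic-Secant Algorithm 2.1**

*Data.* $x_0\in\mathbb R$, $H_0>0$.

*Step 0.* Set $i=0$.

*Step 1.* Stop if $g_i=0$. Otherwise set $x_{i+1}=x_i-g_i/H_i$ and increase $i$ by one.

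*Step 2.* Evaluate $f(x_i)$ and $g_i$, set

$$H_i=P_i+\frac{(H_{i-1}-S_i)^2+(H_{i-1}-P_i)^2+(S_i-P_i)^2}{2H_{i-1}}, \tag{2.4}$$

and return to Step 1. □

Since $H_{i-1}=-g_{i-1}/h_{i-1}$, the new iterate is a rational function of the last two points and of the values of $f$ and $f'$ there. To display this function, let

$$r_i\triangleq\frac{g_i}{g_{i-1}},\qquad q_i\triangleq\frac{f(x_i)-f(x_{i-1})}{h_{i-1}g_{i-1}}, \tag{2.5}$$

$$s_i\triangleq\frac{S_i}{H_{i-1}}=1-r_i,\qquad p_i\triangleq\frac{P_i}{H_{i-1}}=6q_i-4r_i-2,\qquad m_i\triangleq s_i^2-s_ip_i+p_i^2. \tag{2.6}$$

Expanding the squares in (2.4), we find that

$$\frac{H_i}{H_{i-1}}=r_i+m_i,\qquad \frac{h_i}{h_{i-1}}=\frac{r_i}{r_i+m_i}. \tag{2.7}$$

The next lemma shows that the formula shortens its steps whenever it changes direction. Kesten's rule [7] achieves a similar effect by an explicit test.

**Lemma 2.2.** Every $H_i$ is positive. If $r_i>0$, then $|h_i|\le|h_{i-1}|$. If $r_i<0$, then $|h_i|\le\frac12|h_{i-1}|$.

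*Proof.* We have $m_i\ge\frac34s_i^2$, so that $r_i+m_i\ge1-s_i+\frac34s_i^2\ge\frac23$. This proves the first assertion. The second follows from $m_i\ge0$. If $r_i<0$, then $m_i\ge\frac34(1+|r_i|)^2\ge3|r_i|$, and hence $r_i+m_i\ge2|r_i|$. □

**Assumption 2.3.** The derivative $f'$ is locally Lipschitz continuous. □

**Theorem 2.4.** Let Assumption 2.3 hold, and suppose that Algorithm 2.1 does not stop. Then $x_i$ tends to a limit $\hat x\in[-\infty,\infty]$. If $\hat x$ is finite, then $f'(\hat x)=0$. If $xf'(x)>0$ for all large $|x|$, then $\hat x$ is finite.

*Proof.* If $r_i<0$ only finitely often, then the sequence is eventually monotone and has a limit. Otherwise $h_i\to0$, by Lemma 2.2.

In the latter case, suppose that $\liminf x_i<\limsup x_i$. Some iterate lies strictly between these values, and $f'$ does not vanish there. Hence there is an interval $[a,b]$, with $a<b$, lying strictly between them, on which $f'$ has a constant sign. By symmetry, we may take this sign to be positive. Once $|h_i|<b-a$, the inequality $x_i\le b$ implies $x_{i+1}\le b$: a step from the left of $a$ is too short to pass $b$, and a step from $[a,b]$ goes to the left. Since $x_i<a$ infinitely often, we get $\limsup x_i\le b$, a contradiction. Thus the limit exists.

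Next suppose that $\hat x$ is finite and $f'(\hat x)\ne0$. Then $r_i\to1$ and the sequence is eventually monotone, so that $\sum|h_i|<\infty$. By (2.3), $S_i$ and $P_i$ are bounded. Therefore

$$m_i=(S_i^2-S_iP_i+P_i^2)\,h_{i-1}^2/g_{i-1}^2=O(h_{i-1}^2), \tag{2.8}$$

and $\sum m_i<\infty$. Since $h_i=h_{i-1}/(1+m_i/r_i)$, the steps tend to a nonzero limit, which is impossible.

Finally, $h_i$ has the sign of $-g_i$. This excludes an infinite limit when $xf'(x)>0$ for large $|x|$. □

In particular, if $f'$ is a real polynomial of odd degree with positive leading coefficient, then Algorithm 2.1 reaches or converges to one of its zeros, for every $x_0$ and $H_0$.

We turn to the rate of convergence. First we show that the correction in (2.4) dies out.

**Lemma 2.5.** Suppose that $f$ is twice continuously differentiable, and that Algorithm 2.1 generates an infinite sequence with a finite limit $\hat x$. Then $c\triangleq f''(\hat x)\ge0$. If $c>0$, then $H_i\to c$.

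*Proof.* By (2.3), $S_i\to c$ and $P_i\to c$. If $c<0$, then $r_i=1-s_i>1$ for all large $i$, which contradicts $g_i\to0$.

Let $c>0$ and $0<\eta<c/4$. For all large $i$, we have $H_i\ge P_i\ge c-\eta$. Moreover, (2.4) yields

$$H_i-c=P_i-c+\frac{(H_{i-1}-S_i)(H_{i-1}-P_i)+(S_i-P_i)^2}{H_{i-1}}=\frac{(H_{i-1}-c)^2}{H_{i-1}}+o(1). \tag{2.9}$$

If $H_{i-1}\ge c+\eta$, it follows that $H_i\le H_{i-1}-c\eta/(c+\eta)+o(1)$. If $|H_{i-1}-c|\le\eta$, it follows that $|H_i-c|\le\eta/3+o(1)$. Hence $H_i$ eventually enters $[c-\eta,c+\eta]$ and remains there. □

**Theorem 2.6.** Suppose that the hypotheses of Lemma 2.5 hold, with $f''(\hat x)>0$.

(a) If $f''$ is Lipschitz continuous near $\hat x$, then the $R$-rate of convergence is at least $\tau\triangleq\frac12(1+\sqrt5)$.

(b) If $f'''$ exists and is Lipschitz continuous near $\hat x$, then the convergence is $R$-quadratic.

*Proof.* Let $e_i\triangleq|x_i-\hat x|$ and $\delta_i\triangleq|H_i-c|$. Both tend to zero. Below, $i$ is large and $K$ denotes various constants. From Step 1, we obtain

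$$e_{i+1}\le Ke_i(\delta_i+e_i), \tag{2.10}$$

so that $e_{i+1}\le e_i$. By (2.3), $|S_{i+1}-c|+|P_{i+1}-c|\le Ke_i$. Hence (2.4) gives

$$\delta_{i+1}\le|P_{i+1}-c|+K(\delta_i+e_i)^2. \tag{2.11}$$

In case (a), let $\rho_i\triangleq\max\{e_i,\delta_i^\tau\}$. Then $e_{i+1}\le K\rho_i^{1+1/\tau}=K\rho_i^\tau$ and $\delta_{i+1}\le K\rho_i$. Thus $\rho_{i+1}\le K\rho_i^\tau$.

In case (b), the kernel $6t-2$ has integral one and is orthogonal to $1-t$. Therefore $|P_{i+1}-f''(x_{i+1})|\le Kh_i^2$, and $|P_{i+1}-c|\le K(e_{i+1}+e_i^2)$. With $\rho_i\triangleq\max\{e_i,\delta_i\}$, (2.10) and (2.11) give $\rho_{i+1}\le K\rho_i^2$.

In both cases $e_i\le\rho_i\to0$, and the stated rate follows. □

These are the rates of Theorems 2.7 and 2.10 in [8], which also require $f''(\hat x)$ to exceed a preset threshold.

## 3. A Lower Bound for Rational Two-Point Formulas

Algorithm 2.1 never lengthens its steps. We will now show that a restriction of this kind cannot be avoided.

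**Definition 3.1.** A *rational two-point formula* is a recursion

$$h_i=\psi(r_i,q_i)\,h_{i-1},\qquad i\ge1, \tag{3.1}$$

started from two distinct points $x_0,x_1$. Here $r_i,q_i$ are given by (2.5), and $\psi$ is a nonzero real rational function whose numerator, in lowest terms, is divisible by $r$. The recursion stops if it reaches a stationary point.

The starting pair is *downhill* if $h_0g_0<0$. The formula is *generally convergent* if, for each even $d\ge4$, the following holds for Lebesgue almost every choice of a coercive polynomial $f$ of degree $d$ and a downhill pair: the recursion is well defined, and it reaches or converges to a stationary point of $f$. □

The form (3.1) expresses invariance under affine changes of $x$ and of $f$. Divisibility by $r$ says that the step vanishes with $g_i$. The undamped secant and cubic-secant methods correspond to $\psi=r/(1-r)$ and $\psi=r/(6q-4r-2)$. By (2.7) and Theorem 2.4, Algorithm 2.1 is a generally convergent formula.

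For almost all data, no iterate is exactly stationary. Indeed, $x_i$ is a rational function of $x_0$, $x_1$ and the coefficients of $f$, while the generic polynomial $f'$ of degree at least three is irreducible over the field of such functions. Thus almost every orbit of a generally convergent formula is infinite and satisfies $h_i\to0$ and $g_i\to0$.

We call $(r,q)$ a *letter* if $\psi(r,q)$ is defined and nonzero. The letters form a dense open set, on which $r\ne0$. Our goal is to show that general convergence implies the existence of a real $\beta$ such that

$$|\psi(r,q)|\le|r|^\beta\quad\text{for every letter }(r,q). \tag{3.2}$$

If no such $\beta$ exists, we will steer the iteration around an attracting cycle by choosing the data that it sees. We begin by excluding the reverse inequality.

**Lemma 3.2.** If the formula is generally convergent, then there is no real $\gamma$ such that $|\psi(r,q)|\ge|r|^\gamma$ for every letter.

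*Proof.* Such a $\gamma$ gives $|h_i|\ge|h_0||g_i/g_0|^\gamma$ on every infinite orbit. If $\gamma\le0$, this is incompatible with $h_i\to0$ and $g_i\to0$.

If $\gamma>0$, choose an even $d\ge4$ with $(d-1)\gamma\ge1$. All polynomials of degree $d$ close to $x^d$ satisfy $|f'(x)|\ge|x|^{d-1}$ for $|x|\ge1$. Take $x_0\in(1,2)$, and take $h_0$ negative and of sufficiently large modulus. Then $|x_i|\ge1$ implies $|h_i|\ge3|x_i|$, and hence $|x_{i+1}|\ge2|x_i|$. Convergence therefore fails on an open set of data. □

The following elementary fact is standard in the theory of semigroups. The general principle behind it, and behind Lemma 3.4, is that proper subsemigroups with interior in solvable groups lie in half-spaces; see [9]. We prove directly what we need.

**Lemma 3.3.** Let $\Gamma\subset\mathbb R^2$ be closed under addition and have an interior point. If $\Gamma$ lies in no closed half-plane whose boundary contains the origin, then $\Gamma=\mathbb R^2$.

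*Proof.* The convex cone generated by $\Gamma$ is $\mathbb R^2$, so finitely many elements of $\Gamma$ generate $\mathbb R^2$ as a cone. Rounding coefficients up to positive integers, we see that every vector is within a fixed distance $K$ of $\Gamma$. Adding a ball in $\Gamma$ to itself repeatedly, we obtain a ball in $\Gamma$ of radius greater than $K$. Let $p$ be its center. Given $z$, choose $s\in\Gamma$ within $K$ of $z-p$. Then $z-s\in\Gamma$, and hence $z\in\Gamma$. □

Let $f_i\triangleq f(x_i)$ and $k_i\triangleq h_ig_i$. A letter $(r,q)$ transforms the *state* $(x_i,h_i,f_i,k_i)$ according to

$$(x,h,f,k)\mapsto(x+h,\ \psi h,\ f+qk,\ r\psi k). \tag{3.3}$$

A *word* is a nonempty finite sequence of letters. For the present, we do not ask whether it comes from a function. Every word $W$ acts by

$$(x,h,f,k)\mapsto(x+Xh,\ Ah,\ f+Fk,\ Bk), \tag{3.4}$$

where the quadruple $\pi(W)\triangleq(X,A,F,B)$ depends smoothly on the letters. We call $(A,B)$ the *multipliers* of $W$. Concatenation obeys the group law

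$$\pi(WW')=(X+AX',\ AA',\ F+BF',\ BB'). \tag{3.5}$$

**Lemma 3.4.** Suppose that the formula is generally convergent and that (3.2) holds for no $\beta$. Then $\psi$ is not a monomial $cr^n$, and every quadruple with $A,B>0$ equals $\pi(W)$ for some word $W$.

*Proof.* A monomial satisfies either (3.2) or the inequality excluded by Lemma 3.2. This proves the first assertion. We prove the second in four steps.

*(i) All positive multipliers occur.* Let $\Gamma$ be the set of all vectors $(\log|A|,\log|B|)$. It is closed under addition. If it lay in a half-plane as in Lemma 3.3, then every letter would satisfy

$$\lambda\log|\psi|\le\mu\log|r|,$$

with fixed $(\lambda,\mu)\ne0$. The case $\lambda=0$ is impossible, since $\log|r|$ takes both signs. The case $\lambda>0$ gives (3.2), and the case $\lambda<0$ contradicts Lemma 3.2.

Next, the map $W\mapsto(\log|A|,\log|B|)$ has rank two at some word. If $\psi_q\not\equiv0$, one letter suffices. If $\psi_q\equiv0$, then $r\psi_r/\psi$ is not constant, and two letters at which it takes different values suffice. Hence $\Gamma$ has an interior point, and $\Gamma=\mathbb R^2$.

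Extend this word so as to obtain prescribed values of $|A|$ and $|B|$, and repeat the result twice to remove the signs. The rank remains two. By the implicit function theorem, near each point of $(0,\infty)^2$ there is a smooth family of words whose multipliers equal the parameter $\theta=(\theta_1,\theta_2)$. We write $U_\theta$ for such a word, and $V_\theta$ for one with multipliers $(1/\theta_1,1/\theta_2)$.

*(ii) A small multiplier can be restored at bounded cost.* We claim that there is a constant $K$ such that any word with $|A|\le1$ can be extended to a word with $A=1$, while $X$ changes by at most $K$.

If $A<0$, first append a word with a negative first multiplier, fixed once and for all. Next append copies of $U_{(2,1)}$ until $A\ge1$. By (3.5), the resulting changes in $X$ form a geometric sum with a uniform bound. Now $A$ lies in a fixed compact subset of $(0,\infty)$. Append $V_{(A,1)}$, taken from one of finitely many smooth families. This proves the claim. The same argument applies with $(F,B)$ in place of $(X,A)$.

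*(iii) Displacements of both signs occur.* For $t>0$, consider $f(x)=(x-t)^2+(x-t)^4$ and the downhill pair $x_0=0$, $x_1=1$. Arbitrarily close to these data there are data with infinite convergent orbits. Their initial segments give words with $|A|$ and $|B|$ arbitrarily small, and with $(X,F)$ arbitrarily close to

$$\Big(t,\ \frac{t^2+t^4}{2t+4t^3}\Big). \tag{3.6}$$

The second component lies between $t/4$ and $t/2$. Taking $t$ large and using (ii), we obtain a word with $A=1$, $X>0$, and a word with $B=1$, $F>0$.

Some letter has $\psi<0$. Otherwise every word would have $X\ge1$, contrary to (3.6) with $t=\frac12$. Place this letter before one of the words (3.6) with $t$ large. Then $X$ is close to $1+\psi t<-K$, and (ii) gives a word with $A=1$, $X<0$.

Finally, place a letter with $q<-K-1$ before one of the words (3.6) with $t$ small. Then $F<-K$, and (ii) gives a word with $B=1$, $F<0$.

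*(iv) All translations occur.* Call a word a *translation* if $A=B=1$. Let $\Gamma'$ be the set of the vectors $(X,F)$ of translations. It is closed under addition.

Let $W$ have $A=1$ and $X\ne0$. Replacing $W$ by $WW$, we may assume that $B>0$. Let $W'=V_{(1,B)}$ and $\theta=(\theta_1,1)$. Then $U_\theta W^NV_\theta (W')^N$ is a translation, and its first component is

$$N\big(\theta_1X(W)+X(W')\big)+O(1)\quad\text{as }N\to\infty.$$

If we take first $\theta_1$ and then $N$ large, this has the sign of $X(W)$. The same argument applies to $F$. Thus, by (iii), each of the two coordinates takes both signs on $\Gamma'$.

If $T$ is a translation with vector $(X,F)$, then $U_\theta T^NV_\theta$ is a translation with vector

$$N(\theta_1X,\theta_2F)+R(\theta), \tag{3.7}$$

where $R$ is locally smooth and independent of $N$. Suppose that $\lambda X+\mu F\ge0$ on $\Gamma'$. Since $\theta$ and $N$ are arbitrary, (3.7) gives $\lambda X\ge0$ and $\mu F\ge0$ on $\Gamma'$. Hence $\lambda=\mu=0$.

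Adding two elements if necessary, we can find an element of $\Gamma'$ with $XF\ne0$. For this element and large $N$, the Jacobian of (3.7) with respect to $\theta$ is invertible. Thus $\Gamma'$ has an interior point, and $\Gamma'=\mathbb R^2$ by Lemma 3.3. The words $TU_\theta$ now give all the required quadruples. □

Lemma 3.4 will provide a cycle. To make the cycle attracting, we will use the values of $f''$, which the formula never sees. At a letter, let

$$a\triangleq r\psi_r/\psi,\qquad b\triangleq\psi_q/\psi,$$

and along an orbit, let $y_i\triangleq h_if''(x_i)/g_i$. Let $\xi_i$ be the first variation of $x_i$ when the starting pair varies and $f$ is fixed. Differentiating (2.5) and (3.1), we obtain

$$\xi_{i+1}=C_i\xi_i-D_i\xi_{i-1}, \tag{3.8a}$$

$$C_i=1+\psi_i(1+b_ir_i-b_iq_i)+a_iy_i, \tag{3.8b}$$

$$D_i=\psi_i\big[1+b_i-b_iq_i+(a_i+b_iq_i)y_{i-1}\big]. \tag{3.8c}$$

**Lemma 3.5.** If $\psi$ is not a monomial $cr^n$, then there are three letters and numbers $y_0,y_1,y_2$ for which every solution of (3.8) has $\xi_3=\xi_4=0$.

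*Proof.* It suffices to arrange that

$$D_1=0,\qquad C_2C_1-D_2=0,\qquad D_3=0. \tag{3.9}$$

First suppose that $a+bq\not\equiv0$, and use only letters with $a+bq\ne0$. The first and third equations determine $y_0$ and $y_2$, and $y_2$ depends only on the third letter. The second equation is affine in $y_1$, with coefficient

$$a_1C_2-\psi_2(a_2+b_2q_2). \tag{3.10}$$

Suppose that (3.10) vanishes for all such triples of letters. Its last term is nonzero, and only $a_1$ depends on the first letter. Hence $a$ is constant, and $\psi=r^a\chi(q)$. Here $a$ is a positive integer, by Definition 3.1. In terms of the second letter $(r,q)$, (3.10) becomes

$$a(1+ay_2)+r^a\chi'(q)\,[ar-(a+1)q].$$

This vanishes identically in $(r,q)$ only if $\chi'\equiv0$, which is excluded. Hence (3.9) can be solved.

Now suppose that $a+bq\equiv0$. Then $\psi$ and $a$ depend only on $q/r$. We have $a\not\equiv0$ because $\psi$ is not constant, and $a\not\equiv-1$ because $r$ divides the numerator of $\psi$. Choose a letter with $q\ne0$ and $a\notin\{0,-1\}$, and rescale it so that $q=a/(1+a)$. Then $b=-(1+a)$, and (3.8c) vanishes for every value of $y_{i-1}$. Use this letter three times, and choose $y_1$ so that $C_1=0$. □

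**Theorem 3.6.** Every generally convergent rational two-point formula satisfies (3.2) for some real $\beta$. Consequently, for every differentiable $f$ and every starting pair, the sequence

$$|x_{i+1}-x_i|\,/\,|f'(x_i)|^{\beta} \tag{3.11}$$

is nonincreasing for as long as the recursion continues.

*Proof.* Suppose that (3.2) holds for no $\beta$. Call a word a *loop* if its quadruple is $(0,1,0,1)$. Every word $W$ can be extended to a loop: the word $WW$ has positive multipliers, and Lemma 3.4 supplies its inverse.

By Lemma 3.4 and Sard's theorem, there is a word $W_0$ at which $\pi$, as a function of the letters, has rank four. Let $E$ be the three-letter word of Lemma 3.5. Extend $EW_0W_0W_0$ to a loop, of length $n$, say. Fix $y_0,y_1,y_2$ as in Lemma 3.5, choose $y_3,\dots,y_{n-1}$ arbitrarily, and set $y_n=y_0$. For this loop, the linear map

$$M:(\xi_0,\xi_1)\mapsto(\xi_n,\xi_{n+1})$$

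defined by (3.8) is zero.

Apply the loop to the state $(0,1,0,-1)$. We claim that an arbitrarily small perturbation, within the set of loops, makes the points $x_0,\dots,x_{n-1}$ distinct. Two indices $i\ne j$ cut the loop, read cyclically, into two arcs. One of the arcs contains a whole copy of $W_0$. By the implicit function theorem, any small change of the letters in the other arc can be compensated within this copy. On that other arc, the equality $x_i=x_j$ means that

$$1+\psi_1+\psi_1\psi_2+\dots+\psi_1\cdots\psi_{\ell-1}=0,$$

where $\ell$ is the length of the arc and its letters have been renumbered. Since $\psi$ is constant on no open set, an arbitrarily small change destroys this equality. The rank conditions, and the inequalities already obtained, survive small changes. We can therefore treat the pairs $i,j$ one after another. We keep the total perturbation so small that $\|M\|<\frac12$.

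We now plant the cycle by interpolation, as is commonly done for Newton's method (cf. [6]). There is a polynomial $f$ of degree less than $3n$ such that

$$f(x_i)=f_i,\qquad f'(x_i)=k_i/h_i,\qquad f''(x_i)=y_ik_i/h_i^2,\qquad 0\le i<n.$$

Adding $\prod_{i<n}(x-x_i)^4$ makes it coercive without changing these values. For this $f$, the downhill pair $(x_0,x_1)$ is a fixed point of the $n$-fold iteration of (3.1), and the derivative there is $M$.

Since $\|M\|<\frac12$, the $n$-fold iteration maps a small disc about $(x_0,x_1)$ into itself. The same is true for all nearby polynomials of degree $4n$. If the disc and the set of polynomials are small enough, then $|g_i|$ is bounded away from zero on all of these orbits. Convergence thus fails on an open set of data, a contradiction.

The last assertion follows from (3.1), (3.2) and $r_i=g_i/g_{i-1}$. □

Algorithm 2.1 satisfies (3.2) with $\beta=0$.

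**Corollary 3.7.** For each generally convergent rational two-point formula there is a $c>0$ with the following property. If $f(x)=\frac12x^2$, $x_0=1$ and $x_1=1-h$, with $0<h<1$, then every iterate with index $i\le c/h$ satisfies $x_i\ge\frac12$.

*Proof.* While $x_i\in[\frac12,\frac32]$, Theorem 3.6 gives $|h_i|\le2^{|\beta|}h$. We may therefore take $c=2^{-|\beta|-1}$. □

In particular, no rational two-point formula that minimizes quadratics in one step is generally convergent. This applies to the undamped cubic-secant method, and to every modification of it, within Definition 3.1, that retains this property.

The global convergence theorem in [8] is stated for continuously differentiable functions. Our last result in this section shows that no choice of $\psi$ can match it.

**Corollary 3.8.** For every rational two-point formula, there are a continuously differentiable $f$, with $xf'(x)>0$ for large $|x|$, and a downhill pair, from which the formula neither reaches nor converges to a stationary point.

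*Proof.* We may assume that the formula is generally convergent. Let $\beta$ be as in (3.2). We will prescribe $f(x_i)=x_i$ and choose $g_i\to1$. Then $q_i=1/g_{i-1}$, and at step $i$ the quantity (3.11) is multiplied by $\omega(g_{i-1},g_i)$, where

$$\omega(g,g')\triangleq|\psi(g'/g,1/g)|\,(g/g')^\beta\le1.$$

If $\omega=1$ on an open set, then $\psi=\pm r^\beta$, contrary to Lemma 3.2. Hence, for each $j\ge1$, there are open intervals $I_j,I_j'$ within distance $1/(2j)$ of $1$, and a $c_j\in(0,1)$, such that $\omega\le1-c_j$ on $I_j\times I_j'$.

Choose integers $N_j$ with $(1-c_j)^{N_j}\le2^{-j}c_{j+1}$. Divide the indices into consecutive blocks of lengths $2N_j$. In block $j$, take $g_i$ alternately from $I_j$ and $I'_j$. The sum of $|h_i|$ over block $j+1$ is then $O((1-c_j)^{N_j}/c_{j+1})=O(2^{-j})$. Hence $x_i$ tends to a finite limit $\hat x$.

Since $\psi$ depends on $r$, the point $x_{i+1}$ depends nontrivially on $g_i$ for $i\ge1$, whereas the earlier points do not. Therefore almost every choice of the $g_i$ gives letters at all steps, and pairwise distinct points. Discarding an initial segment if necessary, we may assume that $x_i\ne\hat x$ for all $i$.

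Let $\phi$ be smooth, supported in $[-1,1]$, with $\phi(0)=0$ and $\phi'(0)=1$. Choose disjoint intervals $[x_i-\rho_i,x_i+\rho_i]$ that miss $\hat x$, and set

$$f(x)=x+\sum_i(g_i-1)\,\rho_i\,\phi\big((x-x_i)/\rho_i\big).$$

The differentiated series converges uniformly, because the supports are disjoint and $g_i\to1$. Thus $f$ is continuously differentiable, it produces the prescribed orbit, and $f'(\hat x)=1$. Replacing $f$ by $-f$ does not change the orbit, so we can make the first pair downhill. Finally, we modify $f$ outside a bounded interval to obtain the required sign of $f'$. □

## 4. Examples

We first examine the problem of Corollary 3.7, on which the iterations can be followed exactly.

**Example 4.1.** Let $f(x)=\frac12x^2$, $x_0=1$ and $H_0=1/h$, with $0<h<1$. Then $S_i=P_i=1$, and Algorithm 2.1 becomes

$$H_{i+1}-1=(H_i-1)^2/H_i,\qquad x_{i+1}=(1-1/H_i)\,x_i. \tag{4.1}$$

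For $h=\frac12$, the iterates are $1,\frac12,\frac16,\frac1{42},\frac1{1806},\dots$ In general, $H_i$ falls by at least $\frac12$ per iteration while $H_i\ge2$. Once $H_i\le2$, one more iteration gives $H_i-1\le\frac12$, and afterwards $H_{i+1}-1\le(H_i-1)^2$. Since $0<x_{i+1}\le H_i-1$, an accuracy $\varepsilon<\frac12$ is reached in at most

$$2/h+\log_2\log_2(1/\varepsilon)+O(1) \tag{4.2}$$

iterations. Thus the order $1/h$ in Corollary 3.7 is sharp. By contrast, the safeguarded algorithm of [8], with curvature threshold at most one, solves this problem in a single iteration. □

The lower bound is observed on a parabola, but it is caused by the requirement of convergence on other functions. The next example makes this precise.

**Example 4.2.** Subtract $(H_{i-1}-S_i)^2/(8H_{i-1})$ from the right-hand side of (2.4). The result is again a rational two-point formula, and

$$H_i/H_{i-1}=r_i+m_i-\tfrac18r_i^2\ \ge\ \tfrac34-\tfrac12r_i+\tfrac58r_i^2>0. \tag{4.3}$$

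Since $\frac34+\frac58r^2\ge\frac43|r|$, we have $|h_i|\le\frac65|h_{i-1}|$ when $r_i>0$, and $|h_i|\le\frac35|h_{i-1}|$ when $r_i<0$.

Suppose that $f$ is continuously differentiable and that $(x-\hat x)f'(x)>0$ for $x\ne\hat x$. We claim that every infinite orbit converges to $\hat x$.

Let $h_j$ be a step that crosses $\hat x$. The step after it has length at most $\frac35|h_j|$. The steps that precede the next crossing have total length at most $|h_j|$, and each of them exceeds in length at least five times the amount by which its successor is longer. Hence the next crossing step has length at most $(\frac35+\frac15)|h_j|$. This proves the claim if there are infinitely many crossings.

Otherwise the orbit is eventually monotone and bounded. If its limit were not stationary, we would have $(r_i,q_i)\to(1,1)$, and hence $h_i/h_{i-1}\to\frac87$, which is impossible.

The inequality $H_i\ge P_i$ still holds, and the last fraction in (2.9) merely acquires the factor $\frac78$. Hence the proofs of Lemma 2.5 and Theorem 2.6 apply to this formula as well. On the parabola, we get $H_{i+1}-1=\frac78(H_i-1)^2/H_i$, so the term $2/h$ in (4.2) is replaced by $O(\log(1/h))$. By Corollary 3.7, this formula must fail on a set of coercive polynomials and downhill pairs of positive measure. □

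## 5. Conclusion

The rates of the cubic-secant method can be combined with global convergence, on functions whose derivative is locally Lipschitz and has the sign of $x$ for large $|x|$, by a single rational formula that evaluates $f$ and $f'$ once per iteration. This formula does not enforce a decrease of $f$. Within the class of Definition 3.1, general convergence forces the monotonicity law (3.11). It therefore rules out both fast recovery from a short step and convergence under continuous differentiability alone. Our analysis assumes exact arithmetic, and our lower bounds do not cover formulas that use more than two points or that depend on a fixed scale.
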